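# A DIRECT PROOF OF CONVERGENCE RATES IN PENALIZED PSEUDO LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gu, Jeon and Lin (2013) obtained convergence rates for a penalized pseudo likelihood density estimate, both in a reproducing kernel Hilbert space and in a large enough random subspace. They assumed polynomial growth of the eigenvalues of the penalty, moment bounds on its eigenfunctions, and a bounded distance between estimated and true log densities. Their proof reaches the computable estimate through three intermediate functions. We prove the same rates, under the same assumptions and for the same range of tuning parameters, without any of the three. The score equation is written exactly as a linear equation in a data-dependent inner product, and the error bound follows by expanding one square. The argument covers both spaces and the supersmooth case at once. A short supplement removes the moment and boundedness assumptions for tensor-product cubic splines on a cube, when the reference density is bounded away from zero.

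*Key words and phrases:* Céa's lemma, convergence rate, density estimation, pseudo likelihood, random subspace, smoothing spline.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations on a domain $\mathcal X$ with density $e^{\eta_0(x)}\rho(x)$, where $\rho$ is a known density and $\eta_0$ is to be estimated. Penalized likelihood methods for this problem go back to Good and Gaskins (1971) and Silverman (1982), with a theory on general domains due to Gu and Qiu (1993). They require repeated integration of $e^\eta$, which is costly in high dimensions. The alternative of Jeon and Lin (2006) minimizes the penalized pseudo likelihood

$$\frac1n\sum_{i=1}^n e^{-\eta(X_i)}+\int_{\mathcal X}\eta(x)\rho(x)dx+\frac\lambda2J(\eta),\tag{1.1}$$

where $J$ is a quadratic penalty on a reproducing kernel Hilbert space $\mathcal H$ and $\lambda>0$. In practice the minimization is restricted to a subspace $\mathcal H^*$ built from $q$ randomly chosen observations.

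The main theoretical result of Gu, Jeon and Lin (2013), hereafter GJL, concerns the minimizer $\hat\eta^*$ of (1.1) in $\mathcal H^*$. Write $V(f)=\int_{\mathcal X}f^2\rho\,dx$. For $\eta_0\in\mathcal H$, and under five assumptions recalled below, their Theorem 3 states that

$$(V+\lambda J)(\hat\eta^*-\eta_0)=O_p(\lambda+n^{-1}\lambda^{-1/r})\tag{1.2}$$

as $\lambda\to0$ and $q\lambda^{2/r}\to\infty$, where $r>1$ is a growth exponent for the eigenvalues of $J$. Their Theorem 2 is the counterpart in $\mathcal H$, and their Section 7.4 improves the first term to $\lambda^p$, $p\le2$, for smoother $\eta_0$. See also Gu (2013, Chap. 10).

The only proof of (1.2) known to us follows the scheme of Gu and Qiu (1993) and Gu (2002, Sec. 8.2), and makes four comparisons. The truth is compared with the minimizer of an auxiliary quadratic problem, that with the minimizer in $\mathcal H$, that with its projection onto $\mathcal H^*$, and that with $\hat\eta^*$. Our objective is to replace this chain by one step. We leave the nonlinearity of (1.1) inside the weights of an inner product, so that the score equation is linear with no remainder to control, and we use that equation once.

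The tools have precedents. The final step is the argument of Céa (1964) for Galerkin approximations, which Filipovic and Tissot-Daguette (2026, Prop. 3.9) used to compare subspace and full-space solutions of kernel least squares problems. Averaging a second derivative along a segment is classical in M-estimation. Projections of the target onto a random subspace appear in the analysis of convex losses by Della Vecchia et al. (2020). Our one probabilistic lemma is the variance calculation of GJL's Section 7.1 and display (7.8), and its use on functions vanishing at the selected points is the idea of Gu (2002, Lemma 8.5). We prove both here. Under other assumptions, including a bounded kernel, rates in random subspaces were obtained by Rudi, Camoriano and Rosasco (2015) for least squares and by Marteau-Ferey, Bach and Rudi (2019) for generalized self-concordant losses.

Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4, which that proof does not need, removes the assumptions that are hard to check in the case of cubic splines. Section 5 compares the two proofs.

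## 2. Preliminaries

The setting and the numbering of the assumptions are those of GJL. A quadratic form and its bilinear form share a symbol, as in $J(f)=J(f,f)$. Integrals without limits are over $\mathcal X$.

### 2.1. Spaces

The reproducing kernel Hilbert space is an orthogonal sum $\mathcal H=\mathcal N_J\oplus\mathcal H_J$. Here $\mathcal N_J$ is the finite dimensional null space of $J$, and $\mathcal H_J$ has inner product $J$ and reproducing kernel $R_J$. The subspace is

$$\mathcal H^*=\mathcal N_J\oplus\operatorname{span}\{R_J(Z_j,\cdot),\ j=1,\ldots,q\},$$

where the $Z_j$ are $q\le n$ of the observations, with indices chosen independently of the data. After relabeling, $Z_j=X_j$ for $j\le q$.

From here on, $\mathcal G$ stands for either $\mathcal H^*$ or $\mathcal H$, and $\hat\eta$ for a minimizer of (1.1) in $\mathcal G$. When $\mathcal G=\mathcal H$, set $q=n$.

### 2.2. Eigenfunctions

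Write $\|f\|^2=(V+\lambda J)(f)$. As is implicit in the expansions used by GJL, $V$ is finite and positive definite on $\mathcal H$. For each $\lambda$, the norm $\|\cdot\|$ is then equivalent to that of $\mathcal H$.

**Assumption A.1** Relative to $V+J$, the form $V$ is completely continuous.

The spectral theorem then gives a basis $\{\phi_\nu\}$ of $\mathcal H$ that is orthonormal for $V$ and orthogonal for $J$, with $\rho_\nu=J(\phi_\nu)$ nondecreasing. The functions $\psi_\nu=(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$ form an orthonormal basis for $\|\cdot\|$.

**Assumption A.2** There are $r>1$ and $c>0$ such that $\rho_\nu>c\nu^r$ for all but finitely many $\nu$.

Hence, for a fixed $\nu_0$ and as $\lambda\to0$,

$$\sum_\nu\frac1{1+\lambda\rho_\nu}\le\nu_0+\int_0^\infty\frac{dt}{1+c\lambda t^r}=O(\lambda^{-1/r}).\tag{2.1}$$

Throughout, $\eta_0=\sum_\nu\eta_{\nu,0}\phi_\nu$ belongs to $\mathcal H$, and $p\in[1,2]$ is such that

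$$M_p=\sum_\nu\rho_\nu^p\,\eta_{\nu,0}^2<\infty.\tag{2.2}$$

One may always take $p=1$, since $M_1=J(\eta_0)$.

## 3. Asymptotic Convergence

We bound the sampling error and the distance from $\eta_0$ to $\mathcal G$, then combine the two in the score equation.

### 3.1. Sampling error

Put $w=e^{-\eta_0}$, so that $E[(wf)(X_i)]=\int f\rho\,dx$ and $E[(wf)^2(X_i)]=\int f^2w\rho\,dx$. Two of the assumptions are moment bounds.

**Assumption A.3** $\ \sup_\nu\int\phi_\nu^2\,w\rho\,dx<\infty$.

**Assumption A.5** $\ \sup_{\nu,\mu}\int\phi_\nu^2\phi_\mu^2\,w\rho\,dx<\infty$.

With $K(x)=\sum_\nu\psi_\nu^2(x)$, termwise integration and (2.1) give

$$\int Kw\rho\,dx=O(\lambda^{-1/r}),\qquad\int K^2w\rho\,dx=O(\lambda^{-2/r}).\tag{3.1}$$

For $m\le n$, define

$$S(f)=\frac1n\sum_{i=1}^n(wf)(X_i)-\int f\rho\,dx,\qquad V_m(f,g)=\frac1m\sum_{i=1}^m(wfg)(X_i).$$

Let $s$ and $\Delta_m$ be the suprema of $|S(f)|$ and $|(V_m-V)(f)|$, respectively, over $\|f\|\le1$.

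**Lemma 1.** *If* A.1 *and* (3.1) *hold, then $E[s^2]=O(n^{-1}\lambda^{-1/r})$ and $E[\Delta_m^2]=O(m^{-1}\lambda^{-2/r})$.*

**Proof.** Expand $f$ in the orthonormal basis $\{\psi_\nu\}$. As $S$ and $V_m-V$ are continuous, the Cauchy-Schwarz inequality gives

$$s^2\le\sum_\nu\{S(\psi_\nu)\}^2,\qquad\Delta_m^2\le\sum_{\nu,\mu}\{(V_m-V)(\psi_\nu,\psi_\mu)\}^2.$$

The terms in braces are centered sample means, with variances at most $n^{-1}\int\psi_\nu^2w\rho\,dx$ and $m^{-1}\int\psi_\nu^2\psi_\mu^2w\rho\,dx$. Summing and applying (3.1) proves the lemma. $\square$

Let $\Omega$ be the event that $\Delta_q\le1/2$ and $\Delta_n\le1/2$. By Markov's inequality, $P(\Omega)\to1$ when $q\lambda^{2/r}\to\infty$. On $\Omega$,

$$\tfrac12\|f\|^2\le(V_m+\lambda J)(f)\le\tfrac32\|f\|^2,\qquad f\in\mathcal H,\quad m=q,n.\tag{3.2}$$

The calculations that remain are deterministic and take place on $\Omega$.

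### 3.2. Projection error

Set $b=(M_p\lambda^p)^{1/2}$, and note that $t^2/(1+t)\le\min(t,t^2)\le t^p$ for $t\ge0$. For $f=\sum_\nu f_\nu\phi_\nu\in\mathcal H$, the Cauchy-Schwarz inequality gives

$$\lambda|J(\eta_0,f)|=\Big|\sum_\nu\lambda\rho_\nu\eta_{\nu,0}f_\nu\Big|\le\Big\{\sum_\nu\frac{(\lambda\rho_\nu)^2}{1+\lambda\rho_\nu}\eta_{\nu,0}^2\Big\}^{1/2}\|f\|\le b\|f\|.\tag{3.3}$$

Let $h$ be the component of $\eta_0$ orthogonal to $\mathcal G$ in the original inner product of $\mathcal H$, so $\eta_0-h\in\mathcal G$. Since $\mathcal N_J\subseteq\mathcal G$, one has $h\in\mathcal H_J$ and $J(f,h)=0$ for all $f\in\mathcal G$. Taking $f=\eta_0-h$ gives $J(h)=J(\eta_0,h)$. Taking $f=R_J(Z_j,\cdot)$ gives $h(Z_j)=0$, so $V_q(h)=0$. By (3.2) and (3.3),

$$\tfrac12\|h\|^2\le(V_q+\lambda J)(h)=\lambda J(\eta_0,h)\le b\|h\|,\qquad\text{so}\quad\|h\|\le2b.\tag{3.4}$$

### 3.3. Score equation

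Write $\delta=\hat\eta-\eta_0$. The remaining assumption of GJL bounds $e^{\eta-\eta_0}$ away from $0$ and $\infty$ on all of $\mathcal X$, for $\eta$ in a convex set containing $\eta_0$, the estimate, and the intermediate functions. We need only the following consequence of it.

**Assumption A.4** There are constants $0<c_1\le1\le c_2<\infty$ such that, with probability tending to one, $\hat\eta$ exists and $c_1\le e^{\delta(X_i)}\le c_2$ for $i=1,\ldots,n$.

Work on this event as well. The weights $a_i=\int_0^1e^{-t\delta(X_i)}dt$ lie in $[1/c_2,1/c_1]$ and satisfy

$$e^{-\hat\eta(X_i)}=w(X_i)\{1-a_i\delta(X_i)\}.\tag{3.5}$$

Define the symmetric bilinear form

$$B(f,g)=\frac1n\sum_{i=1}^na_i\,(wfg)(X_i)+\lambda J(f,g).$$

Although $B$ depends on $\hat\eta$, the bounds on $a_i$ and (3.2) with $m=n$ give

$$\frac1{2c_2}\|f\|^2\le B(f)\le\frac3{2c_1}\|f\|^2,\qquad f\in\mathcal H.\tag{3.6}$$

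The derivative of (1.1) at $\hat\eta$ vanishes in every direction $g\in\mathcal G$, that is,

$$-\frac1n\sum_{i=1}^ne^{-\hat\eta(X_i)}g(X_i)+\int g\rho\,dx+\lambda J(\hat\eta,g)=0.$$

By (3.5), this is exactly

$$B(\delta,g)=S(g)-\lambda J(\eta_0,g),\qquad g\in\mathcal G,\tag{3.7}$$

and by (3.3) the right-hand side is at most $(s+b)\|g\|$.

Now take $g=\delta+h=\hat\eta-(\eta_0-h)$, which lies in $\mathcal G$. Expanding the square $B(h)=B(g-\delta)$ and using (3.4), (3.6), and (3.7), one has

$$\begin{aligned}\frac{\|\delta\|^2}{2c_2}\le B(\delta)&=B(h)+2B(\delta,g)-B(g)\\&\le\frac{6b^2}{c_1}+2(s+b)\|g\|-\frac{\|g\|^2}{2c_2}\\&\le\frac{6b^2}{c_1}+2c_2(s+b)^2,\end{aligned}\tag{3.8}$$

where the last step maximizes a quadratic in $\|g\|$. Since $b^2=M_p\lambda^p$, and $s^2=O_p(n^{-1}\lambda^{-1/r})$ by Lemma 1, we have proved the following.

**Theorem 1.** *Let $\eta_0\in\mathcal H$ satisfy* (2.2) *for some $p\in[1,2]$, and let* A.1–A.5 *hold. Let $\hat\eta$ minimize* (1.1) *in $\mathcal H^*$, or in $\mathcal H$ with $q=n$. If $\lambda\to0$ and $q\lambda^{2/r}\to\infty$, then*

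$$(V+\lambda J)(\hat\eta-\eta_0)=O_p(\lambda^p+n^{-1}\lambda^{-1/r}).$$

### 3.4. Remarks

With $p=1$, Theorem 1 gives Theorem 3 of GJL for $\mathcal G=\mathcal H^*$ and their Theorem 2 for $\mathcal G=\mathcal H$. With $p\in(1,2]$, it gives their supersmooth refinement. The choice $\lambda\asymp n^{-r/(rp+1)}$ yields the rate $n^{-rp/(rp+1)}$, provided that $qn^{-2/(rp+1)}\to\infty$.

The weights $a_i$ and the functions $\delta$, $g$, and $h$ all depend on the same sample. No independence among them is needed, because (3.2) and the bound $|S(f)|\le s\|f\|$ hold for all $f\in\mathcal H$ simultaneously.

## 4. Removing the Boundedness Assumption

Assumption A.4 is a condition on the estimate itself, and A.5 concerns eigenfunctions that are seldom known. With (3.8) in hand, both can be replaced by an inequality that is easy to check.

### 4.1. A sup-norm condition

Bounds of the following type are used for related purposes by Huang and Su (2021) and Kalogridis (2026).

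**Assumption A.6** There are $r>1$ and $C<\infty$ such that $\sup_xf^2(x)\le C\lambda^{-1/r}\|f\|^2$ for all $f\in\mathcal H$ and $\lambda\in(0,1]$.

Assume only A.1 and A.6, and let $\lambda\to0$ and $q\lambda^{2/r}\to\infty$. Then $\eta_0$, and hence $w$, is bounded, and $K(x)=\sup_{\|f\|\le1}f^2(x)\le C\lambda^{-1/r}$. Thus (3.1) holds, and with it Lemma 1 and (3.2)–(3.4).

In place of A.4 we use the standard device of truncating the nonlinearity. Let $\ell$ be the twice continuously differentiable function that equals $e^{-t}$ on $[-1,1]$ and is quadratic on each side of that interval, so $e^{-1}\le\ell''\le e$. In (1.1), replace $e^{-\eta(X_i)}$ by $w(X_i)\,\ell\big((\eta-\eta_0)(X_i)\big)$. The modified functional is continuous, and on $\Omega$ its second derivative in any direction $f$ is at least $\|f\|^2/(2e)$. It therefore has a unique minimizer $\bar\eta$ in $\mathcal G$.

The score equation of $\bar\eta$ is (3.7), now with $\delta=\bar\eta-\eta_0$ and $a_i=\int_0^1\ell''\big(t\delta(X_i)\big)dt\in[e^{-1},e]$. Hence (3.8) holds with $c_1=e^{-1}$ and $c_2=e$, and A.6 gives

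$$\sup_x\delta^2(x)=O_p(\lambda^{p-1/r}+n^{-1}\lambda^{-2/r})=o_p(1).$$

When $\sup_x|\delta(x)|<1$, A.6 shows that the two functionals coincide in a neighborhood of $\bar\eta$. Then $\bar\eta$ is a strict local minimizer in $\mathcal G$ of the convex functional (1.1), and so its only minimizer there. This proves our second result.

**Theorem 2.** *Let $\eta_0\in\mathcal H$ satisfy* (2.2) *for some $p\in[1,2]$, and let* A.1 *and* A.6 *hold. If $\lambda\to0$ and $q\lambda^{2/r}\to\infty$, then with probability tending to one* (1.1) *has a unique minimizer $\hat\eta$ in $\mathcal G$. It satisfies $\sup_x|\hat\eta(x)-\eta_0(x)|=o_p(1)$ and*

$$(V+\lambda J)(\hat\eta-\eta_0)=O_p(\lambda^p+n^{-1}\lambda^{-1/r}).$$

### 4.2. Tensor-product cubic splines

Let $\mathcal X=[0,1]^d$, and let $W$ be the $d$-fold tensor product of the Sobolev space $W_2^2[0,1]$. For a fixed selection of ANOVA terms and fixed weights in the penalty, the tensor-product cubic spline space of GJL's Section 2.1 is a closed subspace of $W$ with an equivalent norm.

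**Lemma 2.** *For such a space, and $\rho$ bounded away from zero,* A.1 *holds and* A.6 *holds for every $r\in(1,4)$. When $d=1$,* A.6 *also holds for $r=4$.*

**Proof.** Bounded subsets of $W$ are uniformly bounded and uniformly Lipschitz, so A.1 follows from the Arzelà-Ascoli theorem.

For A.6, take a linear extension operator from $[0,1]$ to $\mathbb R$ that is bounded in both $L_2$ and $W_2^2$, such as higher order reflection followed by a smooth cutoff. Apply it to $f$ in each coordinate, and let $F$ be the Fourier transform of the result. With $u(\omega)=\prod_{j=1}^d(1+\omega_j^4)$ and $\lambda\le1$,

$$\int_{\mathbb R^d}|F|^2(1+\lambda u)\,d\omega\le C_1\Big\{\int f^2dx+\lambda\|f\|_W^2\Big\}\le C_2\|f\|^2,$$

with constants free of $f$ and $\lambda$. Fourier inversion, the Cauchy-Schwarz inequality, and $1+t\ge t^{1/r}$ give

$$f^2(x)\le C_3\|f\|^2\int_{\mathbb R^d}\frac{d\omega}{1+\lambda u(\omega)}\le C_3\|f\|^2\lambda^{-1/r}\Big\{\int_{\mathbb R}\frac{dt}{(1+t^4)^{1/r}}\Big\}^d.$$

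The last integral is finite for $r<4$. When $d=1$, the integral in $\omega$ is at most $\int_{\mathbb R}(1+\lambda\omega^4)^{-1}d\omega=O(\lambda^{-1/4})$. $\square$

For these splines, with $\rho$ bounded away from zero and $r$ as in Lemma 2, the rate (1.2) thus holds for every $\eta_0\in\mathcal H$ as $\lambda\to0$ and $q\lambda^{2/r}\to\infty$.

## 5. Summary and Discussion

We have derived the convergence rates of GJL from a variance calculation, the projection bound (3.4), and the expansion (3.8). The variance calculation is common to both proofs, and the savings lie in what follows it.

The earlier proof solves an auxiliary quadratic problem and analyzes its error. It then combines five instances of three score equations, its displays (7.3), (7.4), (7.9), (7.12), and (7.13), and it needs the rate in $\mathcal H$ to obtain the rate in $\mathcal H^*$. The proof in Section 3 has no auxiliary estimate and no linearization error. It uses one score equation in one direction, and the rate in $\mathcal H$ is the special case $h=0$. With the intermediate functions gone, boundedness is needed only for the estimate at the data points, which is what keeps the truncation in Section 4 short.

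We have not tried to weaken the condition $q\lambda^{2/r}\to\infty$. As in the theory of GJL, $\rho$ and the smoothing parameters are nonrandom, so the results do not cover an estimated $\rho$ or a cross-validated $\lambda$.
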